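# Boosting Density Estimation Against the Best Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting has been proposed as a way to combine simple Bayesian networks into a strong density estimator. We ask how close an efficient algorithm can come, in test log-likelihood, to the best such combination when nothing is assumed about the data. We consider networks on $d$ variables with a common ordering, bounded degree and tables bounded away from zero. For every $t$ we give a boosting algorithm that runs in time $d^{O(t)}$ and competes with mixtures of all sizes at once. Against $k$ networks whose edges lie in a candidate graph, apart from a bounded number each, it loses $O(t^2k^{1/t})$ nats. The loss falls to $\varepsilon$ at $t=O(\log(k/\varepsilon))$. With entirely unknown graphs the second bound still holds if the loss on each observation is capped at $1/\varepsilon$. We prove statistical query lower bounds that match the tradeoff up to a constant factor in $t$.

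## 1 Introduction

Rosset and Segal [16] carried gradient boosting over to density estimation. Their algorithm grows a mixture $F$ of weak Bayesian networks $h\in\mathcal H$, and stops when the training average of $h/F$ is at most $1$ for every $h$. At that point no mixture has a higher training likelihood. They identify two difficulties. The search for the best $h$ is degenerate, so they replace it by a heuristic. And the optimum overfits, so it says little about new data.

The question behind the method is therefore still to be answered. For a data distribution $P$ and a mixture $M$ of weak networks, call $E_P\log(M/F)$ the *regret* of $F$. How small can an efficient algorithm make it?

Greedy mixture fitting [15] has guarantees that presuppose the solution of a non-convex problem at each step. Later boosting methods [6, 17] assume a sufficiently good weak learner or discriminator. Optimal statistical rates are known for an explicitly listed dictionary [5], but our dictionary is exponentially large. Efficient algorithms for arbitrary $P$ exist when the competitor is a single network from certain classes [3].

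For mixtures, the efficient algorithms we know of assume that the data come from the model. Mixtures of $k$ product distributions can be learned with exponent $O(k^3)$ in the dimension [9]. For binary variables this was improved to $O(k^2)$, and for subcubes to $O(\log k)$ [4]. Results for components with edges also need rank or separation conditions [2, 12].

In this paper $P$ is arbitrary. The weak networks respect a fixed order of the $d$ variables, and have bounded degree and tables bounded below. Their graphs are unknown and may differ. Suppose that each has at most $b$ edges outside a candidate graph, which may be empty. In time $d^{O(t)}$, and without knowing $k$ or $b$, our algorithm achieves regret

$$O\Big(\min\big\{(t^2+t\sqrt b)\,k^{1/t},\ (1+\sqrt b)\,k\,2^{-t/2}\big\}\Big)$$

against every mixture of $k$ networks (Theorem 3). For bounded $b$ this has two consequences:

- For any fixed $\alpha>0$, regret $O(k^\alpha)$ takes polynomial time. The time does not depend on $k$, and the regret does not depend on $d$.
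- Regret $\varepsilon$ takes time $d^{O(\log(k/\varepsilon))}$.

For unrestricted $b$, the latter time suffices for capped regret $\varepsilon$, and for robust learning in total variation. Theorem 4 shows that statistical query algorithms cannot improve either exponent by more than a constant factor.

The main idea is to relax the stopping condition of [16]. We control a truncated mean of $h/F$ and the first $t$ moments of the positive part of its logarithm. As suggested in [16], the weak learners need not be densities. We boost one conditional distribution at a time, by the iteration used for multicalibration [10, 13] (see also [1]). The log-likelihood ratio of any competitor then behaves like a supermartingale as far as low-degree polynomials can tell. By itself this gives regret of order $\sqrt d$. To remove the dimension we multiply the polynomials by *gates*, built from the model's own predictions at a few training points. These gates and their analysis are the main new ingredient.

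## 2 A boosting algorithm with gated weak learners

An observation is $z=(z_1,\dots,z_d)\in[a]^d$. A graph is *admissible* if every edge $i\to j$ has $i<j$, and every node has at most $\Delta$ parents and at most $\Delta$ children. Let $\mathcal H$ consist of all Bayesian networks on admissible graphs whose table entries are at least $\delta$. The algorithm receives an admissible candidate graph $\Gamma$, possibly empty, with parent sets $\Gamma(j)$. We write $b(h)$ for the number of edges of $h$ outside $\Gamma$.

This covers the weak learners proposed in [16], namely networks with a fixed number $e$ of edges, when their tables are at least $\delta$. Whatever its orientation, such a network has connected components of size at most $e+1$. It can therefore be rewritten in our order with $\Delta=e$, at most $e(e+1)/2$ edges, and tables at least $\delta^{e+1}$.

We fix $a\ge2$, $\Delta\ge1$ and $0<\delta\le1/a$. All constants, including those in $O(\cdot)$, depend only on these three numbers, and $C$ may change from line to line. We also fix an integer $2\le t\le d$ and put

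$$\kappa=(\delta/2)^{2\Delta},\qquad \beta=4^{-t}/8 .$$

Without a subscript $P$, the symbols $E$, $\Pr$ and $\|\cdot\|_p$ refer to a uniformly random one of the $n$ training points. We write $|\cdot|$ for the Euclidean norm.

**The model.** Stage $j$ of the algorithm fits a probability vector $q_j=q_j(z_1,\dots,z_{j-1})$ that predicts $z_j$. The output is

$$F(z)=\prod_j f_j(z_j),\qquad f_j(x)=\max\{\delta/2,\ q_j(x)/\mu_j\},\tag{1}$$

where $\mu_j\ge1$ makes $f_j$ sum to one. The *stage $j$ features* are the indicators $1\{z_i=x\}$ for $i<j$, and the numbers $q_i(x)$, $f_i(x)$ and $\delta/(2f_i(x))$ for $i\le j$. They lie in $[0,1]$ and depend only on $z_1,\dots,z_{j-1}$. When the argument is a whole observation, $f_j(z)$ denotes the vector $f_j$ computed at $z$.

**Gates.** A *template* $\rho$ gives, for each $i$, a set $T_i\subseteq\{1,\dots,i-1\}$ of size at most $\Delta$ and a partial map $\rho_i$ from $[a]^{T_i}$ to probability vectors. Together with a radius $R\in\{0,\dots,2d\}$ it defines the gate

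$$g_j(z)=1\Big\{\sum_{i<j}|f_i(z)-\rho_i(z_{T_i})|^2\le R\Big\},$$

where undefined terms are omitted. Once a gate closes it stays closed, so it is open exactly for $j\le\tau:=\sum_jg_j$. A gate with $R=2d$ is always open. We use two kinds of template. In both, $\rho_i$ can be computed as soon as stage $i$ ends.

*Point templates.* For each training point $z'$, take $T_i=\Gamma(i)$ and define $\rho_i$ only at $z'_{T_i}$, where its value is $f_i(z')$.

*Panel templates.* A panel consists of $m=\lceil C_1\log d\rceil$ training points drawn with replacement. Call a set of at most $2\Delta$ variables *thin* if some assignment to it has frequency below $\kappa/8$ in the panel. Greedily choose a maximal family of disjoint thin sets, and let $B$ be its union. Choose $T_i$ disjoint from $B$, and a full table $\rho_i$, to minimize $\sum_{z\in\text{panel}}|f_i(z)-\rho_i(z_{T_i})|^2$. This is done by trying each $T_i$ and taking averages.

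A *weak learner* at stage $j$ is a gate $g_j$ times a product of at most $r=C_2t$ stage $j$ features, with repetitions allowed. The step size is $\eta=d^{-C_3t}$. The constants $C_1,C_2,C_3$ are fixed by the analysis. The algorithm is given in Fig. 1.

---

1. Draw $\lceil2(n+5)\beta^{-m}\rceil$ independent panels. Fix a regular rational grid in the probability simplex with covering radius at most $\eta^2/8$.
2. For $j=1$ to $d$:

   (a) Set $q_j$ to a constant grid point.

   (b) Search for a weak learner $\phi$, a symbol $x$ and a sign $\sigma$ with $\sigma E[\phi\cdot(1\{z_j=x\}-q_j(x))]>\eta$. Features are evaluated at the current $q_j$.

   (c) If there is one, add $\sigma\eta\phi$ to $q_j(x)$, project $q_j$ onto the simplex, round it to the grid, and return to (b).

   (d) Extend all templates to variable $j$.
3. Output the model $F$ of (1).

---

Figure 1: Gated boosting algorithm

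**Lemma 1** *The algorithm runs in time $\mathrm{poly}(n)\,d^{O(t)}$. Its output satisfies*

$$\big|E[\phi\cdot(1\{z_j=x\}-q_j(x))]\big|\le\eta\tag{2}$$

*for all $j$, $x$ and stage $j$ weak learners $\phi$. The density $F$ can be evaluated and sampled in time $d^{O(t)}$. It belongs to a family of $2^{d^{O(t)}}$ densities that depends neither on the data nor on $n$.*

*Proof:* Consider the mean squared distance between $q_j$ and the indicator vector of $z_j$, which is at most $2$. The addition in step (c) lowers it by at least $2\eta^2-\eta^2$. Projection does not raise it, and rounding raises it by at most $2\sqrt2\,\eta^2/8<\eta^2/2$. So each stage makes at most $4/\eta^2$ updates, and (2) holds when it ends.

There are $n\,d^{O(t)}$ weak learners to search. To evaluate or sample $F$ we replay the updates. Each update is described by a template, a radius, a monomial, a symbol and a sign, and this takes $\mathrm{poly}(d)$ bits. $\square$

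## 3 Training data performance

If the data were drawn from the conditionals $q_j$, sums of prediction errors would be martingales. We now show that (2) preserves the martingale inequalities we need. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 2** *Fix a gate. Let $\Phi_0$ be a constant. Let $\Phi_j$ be a polynomial of degree at most $r$ and norm at most $\Lambda$ in the stage $j$ features and the indicators of $z_j$. Suppose that whenever $g_j=1$,*

$$\sum_xq_j(x)\,\Phi_j(z_1,\dots,z_{j-1},x)\le\Phi_{j-1}.$$

*Then $E\Phi_\tau\le\Phi_0+ad\Lambda\eta$.*

*Proof:* We have

$$\Phi_\tau-\Phi_0=\sum_jg_j(\Phi_j-\Phi_{j-1})\le\sum_{j,x}g_j\,\Phi_j(z_1,\dots,z_{j-1},x)\,(1\{z_j=x\}-q_j(x)).$$

Expand the right side into monomials and apply (2). $\square$

Call a polynomial in the stage $j$ features *simple* if its degree and norm are $O(1)$. A *score sequence* has the form

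$$\xi_j=\sum_xc_j(x)\,(1\{z_j=x\}-q_j(x))$$

with simple coefficients $c_j(x)$. Let $e_l$ denote the $l$-th elementary symmetric polynomial.

**Lemma 3** *Given a constant $C_*$, we can choose $C_2$ and $C_3$ so that the following holds for every gate, every score sequence and every even $p\le C_*t$. Put $S=\sum_{j\le\tau}\xi_j$ and $Q=\sum_{j\le\tau}\xi_j^2$.*

1. *$|Ee_l(\xi_1,\dots,\xi_\tau)|\le\beta/p!$ for $1\le l\le p$.*
2. *$\|S\|_p\le\max\{1,\ 2p\|\sqrt Q\|_p\}$.*
3. *Suppose that $\xi_j^2\le s_j$ for all values of $z_j$, where $s_j$ is simple. Suppose also that $\sum_{j\le\tau}s_j\le\sigma^2$ everywhere, where $1\le\sigma^2=O(d)$. Then $\|S\|_p\le2\sigma\sqrt p$.*

*Proof:* All polynomials below have degree $O(p)$ and norm at most $(Cpd)^p=d^{O(t)}$. We choose $C_2$ to cover the degrees, and then $C_3$ to make the error in Lemma 2 at most $\beta/p!$.

For part 1, apply Lemma 2 to $\Phi_j=\pm e_l(\xi_1,\dots,\xi_j)$. Its hypothesis holds with equality.

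For part 2, use the expansion of $e_p$ in power sums:

$$p!\,e_p=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{\text{cycles }c\text{ of }\pi}\ \sum_{j\le\tau}\xi_j^{|c|}.$$

Here $\pi$ ranges over the permutations of $p$ elements, and the identity contributes $S^p$. At most $p^l$ permutations move exactly $l$ elements. Each of them contributes at most $|S|^{p-l}Q^{l/2}$ in absolute value. Part 1 and Hölder's inequality give

$$\|S\|_p^p\le\tfrac12+\sum_{l=2}^p\big(p\|\sqrt Q\|_p\big)^l\,\|S\|_p^{p-l}.$$

If $\|S\|_p\ge2p\|\sqrt Q\|_p$, the sum is at most $\frac12\|S\|_p^p$, and so $\|S\|_p\le1$.

For part 3, let $\gamma$ be a standard normal variable and set

$$\Phi_j=E_\gamma\Big(\sum_{i\le j}\xi_i+\gamma\Big(\sigma^2-\sum_{i\le j}s_i\Big)^{1/2}\Big)^p .$$

Odd powers of $\gamma$ have mean zero, so this defines a polynomial. Suppose $g_j=1$, so that the square root is real. Under $q_j$, the variable $\xi_j$ has mean zero and lies in $[-\sqrt{s_j},\sqrt{s_j}]$. By convexity, replacing it by $\sqrt{s_j}$ times a random sign does not decrease the mean of $\Phi_j$. Replacing the sign by an independent normal does not decrease it either, because only even powers survive in the multinomial expansion. The result is $\Phi_{j-1}$, so Lemma 2 applies. Finally, $\Phi_\tau\ge S^p$ and $\Phi_0\le(p\sigma^2)^{p/2}$. $\square$

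The bounds in parts 2 and 3 do not involve $C_*$. We may therefore use them now for any order $p=O(t)$, and fix $C_*$ at the end of the next section.

## 4 Competing with Bayesian networks

Fix $h\in\mathcal H$, and let $\theta_j=\theta_j(z)$ be its conditional probability vector for $z_j$. Put

$$L=h/F,\qquad V_j=|\theta_j-f_j|^2\le2,\qquad V=\sum_jV_j .$$

For a gate, put $V_{\le\tau}=\sum_{j\le\tau}V_j$. Let $w_j(x)=\theta_j(x)/f_j(x)-1$. Both $V_j$ and $w_j(x)$ are simple. Let $\xi_j$ and $\xi'_j$ be the score sequences with coefficients $w_j$ and $w_j-\delta^2w_j^2/8$ respectively.

**Lemma 4** *With $c_0=\delta^3/32$, at every $z$ we have*

$$0<1+w_j(z_j)\le1+\xi_j,\qquad \log L\le\sum_j\xi'_j-c_0V,\qquad \max\{\xi_j^2,\xi_j'^2\}\le64V_j/\delta^2 .$$

*Proof:* Drop the index $j$. Since $\theta$ and $f$ both sum to one,

$$\sum_xq(x)w(x)=\sum_x\big(q(x)/f(x)-\mu\big)\big(\theta(x)-f(x)\big).$$

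Terms with $f(x)>\delta/2$ vanish. In the others the first factor is non-positive and the second is at least $\delta/2$. So the sum is non-positive, which gives the first claim.

If some $q(x)<\delta/4$, the sum is at most $-\delta/4\le-c_0V_j$. Otherwise $\sum_xq(x)w(x)^2\ge\delta V_j/4$. In both cases the $q$-mean of $w-\delta^2w^2/8$ is at most $-c_0V_j$. Since $1+w\le2/\delta$, Taylor's theorem gives $\log(1+w)\le w-\delta^2w^2/8$, and the second claim follows.

The third follows from $|w(x)|\le2\sqrt{V_j}/\delta$ and $\delta^2|w(x)|/8\le1$. $\square$

So $h$ can win at a point only if $\sum_j\xi'_j$ is of order $V$ there, whereas its natural size is $\sqrt V$. The obstacle is that moments are dominated by other points, where $V$ is much larger. We need a gate that removes those points, although $h$ is unknown. The next lemma makes this possible. It says that points with small $V$ visit a fixed share of any large family of parent configurations.

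**Lemma 5** *Let $U_1,\dots,U_N$, with $N\le d$, be sets of at most $2\Delta$ variables, each variable belonging to at most $\Delta$ of them. Fix assignments $y_l\in[a]^{U_l}$ and weights $\alpha_l\in[0,2]$. Put $A=\sum_l\alpha_l$ and $W(z)=\sum_l\alpha_l1\{z_{U_l}=y_l\}$. If $v\ge1$ and $A\ge32\Delta v/(\kappa\delta^2)$, then for even $p\le C_*t$,*

$$\Pr(V\le v,\ W\le\kappa A/2)\le(Cp/A)^{p/2}.$$

*Proof:* Write one of the indicators as $I_1\cdots I_s$, a product of single-variable indicators in increasing order of the variables. Then

$$I_1\cdots I_s=(\delta/2)^s+\sum_{i=1}^s(\delta/2)^{s-i}I_1\cdots I_{i-1}\,(I_i-\delta/2).$$

Call $j$ *low* at $z$ if some $q_j(x)<\delta/2$. If $I_i=1\{z_j=x\}$, then

$$I_i-\delta/2\ge(I_i-q_j(x))-1\{j\text{ is low}\}.$$

A low $j$ has $f_j(x)=\delta/2$ for some $x$, and hence $V_j\ge\delta^2/4$. Summing with the weights $\alpha_l$ gives

$$W\ge\kappa A+S-8\Delta V/\delta^2 .$$

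Here $S$ is the sum of a score sequence whose $j$-th term is bounded by the constant $A_j=\sum_{l:j\in U_l}\alpha_l\le2\Delta$. Also $\sum_jA_j^2\le4\Delta^2A$. On the event in the lemma, $S\le-\kappa A/4$. Apply part 3 of Lemma 3 with the gate always open, and then Markov's inequality. $\square$

We can now bound the amount by which any network beats $F$. Write $\log_+=\max\{\log,0\}$.

**Theorem 1** *For every $h\in\mathcal H$ and every integer $2\le s\le t$,*

$$\|\log_+(h/F)\|_s\le C\big(s^2+s\sqrt{b(h)}\big).$$

*Proof:* Let $b=b(h)$ and $p=4s$. For $v\ge1$ put $u=v+b$ and

$$G_v=\Big\{V\le v,\ \sum_j\xi'_j\ge c_0v/2\Big\}.$$

We claim that for a large enough constant $C_4$,

$$\Pr(G_v)\le(C_4p^2u/v^2)^{p/2}.\tag{3}$$

Suppose not. Draw a training point $z'$ uniformly from $G_v$, and use its point template with radius $R=\min\{\lceil4u\rceil,2d\}$. Call $j$ *regular* if its parents in $h$ lie in $\Gamma(j)$. At most $b$ nodes are not regular. If $j$ is regular and $z_{\Gamma(j)}=z'_{\Gamma(j)}$, then $\theta_j(z)=\theta_j(z')$, and so

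$$|f_j(z)-f_j(z')|^2\le2V_j(z)+2V_j(z'),\qquad V_j(z)\le2|f_j(z)-f_j(z')|^2+2V_j(z').\tag{4}$$

By the first inequality, the sum that defines the gate is at most $4v+2b$ on $G_v$. The gate therefore never closes there. Part 2 of Lemma 3 gives, for each $z'$,

$$\Pr(G_v)\,(c_0v/2)^p\le1+(Cp)^p\,E\,V_{\le\tau}^{p/2}.\tag{5}$$

To bound the right side we fix $z$ and vary $z'$. Let $0<y\le V(z)$, and let $J$ be the first index with $A:=\sum_{j\le J}V_j(z)\ge y$. Then $A<y+2$. If $V_{\le\tau}(z)\ge y+2$, the gate is still open at $J+1$, and the second inequality of (4) gives

$$W(z'):=\sum_{j\le J}V_j(z)\,1\{z'_{\Gamma(j)}=z_{\Gamma(j)}\}\le2R+2v+2b\le12u .$$

As $z$ is fixed, the weights $V_j(z)$ are constants. For $y\ge Cu$ we may apply Lemma 5 to $z'$, with order $4p$:

$$\Pr_{z'\in G_v}\big(V_{\le\tau}(z)\ge y+2\big)\le\frac{(C'p/y)^{2p}}{\Pr(G_v)}\le(u/y)^{2p}.$$

For the last step take $C_4\ge C'$. Since $u\ge v$ and (3) fails, we have $C'p/u\le C_4p^2u/v^2<1$, and hence $(C'p/u)^{2p}<\Pr(G_v)$. The tail bound is trivial for $y>V(z)$.

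Integrating it, the mean of $V_{\le\tau}(z)^{p/2}$ over $z'$ is at most $(Cu)^{p/2}$. Averaging (5) over $z'$ now gives $\Pr(G_v)\le(Cp^2u/v^2)^{p/2}$, with $C$ independent of $C_4$. For $C_4\ge C$ this is a contradiction, which proves (3).

Let $\lambda_0=C(p^2+p\sqrt b)$ with $C$ large. Then (3) gives $\Pr(G_v)\le(\lambda_0/v)^{2s}$ for $v\ge\lambda_0$. Suppose that $\log L\ge\lambda\ge\lambda_0$ at some point. By Lemma 4 that point lies in $G_v$, where $v$ is the first of $\lambda,2\lambda,4\lambda,\dots$ with $v\ge V$. Hence $\Pr(\log L\ge\lambda)\le2(\lambda_0/\lambda)^{2s}$, and $E(\log_+L)^s\le3\lambda_0^s$. $\square$

To make the regret small, and not merely bounded, we need a gate that controls $V_{\le\tau}$ everywhere. The panels provide one, without using $\Gamma$.

Say that a panel *represents* a set $G$ of training points if it lies in $G$, and every assignment to at most $2\Delta$ variables has panel frequency within $\kappa/8$ of its frequency in $G$. By Hoeffding's inequality we can fix $C_1$ so that a panel drawn from $G$ represents it with probability at least $1/2$. If $\Pr(G)\ge\beta$, each panel in Fig. 1 therefore represents $G$ with probability at least $\beta^m/2$.

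There are at most $2^n$ such sets. So, except with probability $2^ne^{-(n+5)}\le e^{-5}$, every one of them is represented. We assume this from now on. In particular, $G$ may depend on $h$ and on the output of the algorithm.

**Lemma 6** *Suppose that $v\ge t$ and $\Pr(V\le v)\ge\beta$. For each $y\ge v/2$ there is a gate that never closes on $\{V\le2y\}$ and has $V_{\le\tau}\le Cy$ everywhere.*

*Proof:* Take a panel that represents $G=\{V\le v\}$, and suppose its set $B$ consists of $N$ thin sets. Each of them has an assignment whose frequency in $G$ is below $\kappa/4$. Let $W$ count how many of these assignments occur. By Markov's inequality, $W\le\kappa N/2$ on at least half of $G$. Lemma 5 with $p=2t$ shows that either $N\le Cv$ or $\beta/2\le(Ct/N)^t$. In the second case $N\le Ct$. In both cases $|B|\le Cv$.

Suppose that no parent of $j$ in $h$ lies in $B$. Then $\theta_j$ is a candidate in the minimization that defines $\rho_j$, so

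$$\sum_{\text{panel}}|\rho_j-\theta_j|^2\le4\sum_{\text{panel}}V_j .$$

The function $\rho_j-\theta_j$ depends on at most $2\Delta$ variables, all outside $B$. By maximality they do not form a thin set. Hence the maximum of $|\rho_j-\theta_j|^2$ over all of $[a]^d$ is at most $8/\kappa$ times its panel average.

At most $\Delta|B|$ nodes have a parent in $B$. Thus, for every $z$,

$$\sum_j|\rho_j-\theta_j|^2\le32v/\kappa+2\Delta|B|\le C_5v .$$

Take the radius $R=\min\{\lceil4y+2C_5v\rceil,2d\}$. By the triangle inequality the gate never closes where $V\le2y$, and $V_{\le\tau}\le2R+2C_5v+2$ everywhere. $\square$

The next theorem is a truncated form of the stopping condition of [16].

**Theorem 2** *For every $h\in\mathcal H$, $\ E\min\{h/F,\,2^t\}\le1+2^{-t-1}$.*

*Proof:* Let $v$ be the smallest integer at least $t$ with $\Pr(V\le v)\ge\beta$. Put $y_0=\max\{C_6t,\,v-1\}\ge v/2$, where $C_6$ is a large constant.

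We first treat points with $V>y_0$. For $y_0\le y\le2d$, Lemma 6 and part 3 of Lemma 3, with $p=2t$ and $s_j=64V_j/\delta^2$, give

$$\Pr\Big(y<V\le2y,\ \sum_j\xi'_j\ge c_0y/2\Big)\le(Ct/y)^t .$$

At the remaining points with $y<V\le2y$, Lemma 4 gives $L\le e^{-c_0y/2}$. Sum over $y=y_0,2y_0,\dots$ and take $C_6$ large. Then $L\le\beta$ on $\{V>y_0\}$, except on a set of probability at most $\beta$. Hence

$$E\big[\min\{L,2^t\}\,1\{V>y_0\}\big]\le\beta+2^t\beta.\tag{6}$$

If $y_0=v-1$, the minimality of $v$ gives $\Pr(V\le y_0)<\beta$, and the theorem follows.

Otherwise $y_0=C_6t$. Use the gate of Lemma 6 with $y=y_0$. Part 3 of Lemma 3 applies to $S=\sum_{j\le\tau}\xi_j$ with some $\sigma^2=O(t)$. Put

$$Y(\omega)=\prod_{j\le\tau}(1+\omega\xi_j)=\sum_l e_l\,\omega^l .$$

By Lemma 4, $Y(1)>0$ everywhere, and $L\le Y(1)$ on $\{V\le y_0\}$. For complex $\omega$, the inequality $|1+\omega\xi|^2\le\exp(2\xi\operatorname{Re}\omega+|\omega|^2\xi^2)$ gives $|Y(\omega)|\le\exp(|\omega||S|+|\omega|^2\sigma^2/2)$. By Cauchy's estimate,

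$$|e_l|\le\nu^{-l}\exp(\nu|S|+\nu^2\sigma^2/2)\qquad\text{for all }\nu>0.\tag{7}$$

We now truncate the expansion, a device familiar from work on limited independence [11]. Choose an even $p=O(t)$ with $p\ge4096\sigma^2$, $p\ge t$ and $2e^{-p/4}\le\beta$. Let $Y_p=\sum_{l\le p}e_l$. By part 1 of Lemma 3, $EY_p\le1+\beta$.

Where $|S|\le p/8$, inequality (7) with $\nu=2$ gives

$$|Y(1)-Y_p|\le2^{-p}e^{p/4+2\sigma^2}\le e^{-p/4}.$$

Where $|S|>p/8$, the choice $\nu=p/(8|S|)$ gives

$$2^t+|Y_p|\le\big(2^t+(p+1)e^{p/8+\sigma^2/2}\big)\,(8|S|/p)^p .$$

The mean of the right side is at most $e^{-p/4}$, because $E(8|S|/p)^p\le(16\sigma/\sqrt p)^p\le4^{-p}$. Therefore

$$E\min\{Y(1),2^t\}\le EY_p+2e^{-p/4}\le1+2\beta .$$

Adding (6) gives $E\min\{L,2^t\}\le1+3\beta+2^t\beta\le1+2^{-t-1}$. $\square$

Every moment order used in this section is at most a constant times $t$. This fixes $C_*$, and with it the algorithm.

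## 5 Test data performance

The training points serve as templates, but by Lemma 1 the size of the final model does not grow with their number. This lets us pass to unseen data and obtain our main result.

**Theorem 3** *Let $P$ be any distribution on $[a]^d$. With a suitable number $n=d^{O(t)}$ of independent samples, the algorithm runs in time $d^{O(t)}$. With probability at least $0.99$, the following bounds hold simultaneously for all $k$ and all mixtures $M=\sum_{l=1}^k\alpha_lh_l$ of networks in $\mathcal H$, where $b=\max_lb(h_l)$:*

1. $E_P\log(M/F)\le C\,(t^2+t\sqrt b)\,k^{1/t}$.
2. $E_P\log(M/F)\le C\,(1+\sqrt b)\,k\,2^{-t/2}$.
3. $E_P\min\{\log(M/F),K\}\le3(K+1)\,k\,2^{-t}$ *for every $K\ge0$.*
4. $d_{TV}(P,F)\le4\big(d_{TV}(P,M)+k2^{-t}\big)^{1/2}$.

*Proof:* We always have $|\log(h/F)|\le Cd$. As functions of $\log(h/F)$, the quantities $\min\{h/F,2^t\}$ and $(\log_+(h/F))^s$, for $s\le t$, have bound and Lipschitz constant $d^{O(t)}$. For any constant $C$, discretizing the tables gives a net of $\mathcal H$, of size $2^{\mathrm{poly}(d)}$, that approximates $\log h$ uniformly within $d^{-Ct}$.

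Apply Hoeffding's inequality with a union bound over this net, the family in Lemma 1, and $s$. For $n=d^{O(t)}$, with probability at least $0.999$, all these training averages are within $2^{-t-1}$ of their means under $P$. Theorems 1 and 2 then give, for every $h\in\mathcal H$ and $2\le s\le t$,

$$E_P\min\{h/F,2^t\}\le1+2^{-t},\qquad \big(E_P(\log_+(h/F))^s\big)^{1/s}\le C\big(s^2+s\sqrt{b(h)}\big).\tag{8}$$

Write $L_l=h_l/F$. Part 1 follows from (8) with $s=t$, since

$$E_P\log(M/F)\le E_P\max_l\log_+L_l\le\Big(\sum_lE_P(\log_+L_l)^t\Big)^{1/t}.$$

Put $X=\sum_l\alpha_l\min\{L_l,2^t\}$. By (8), $E_PX\le1+2^{-t}$ and $P(L_l>2^t)\le2^{1-t}$. Since $M/F\le X\max\{1,\max_lL_l/2^t\}$,

$$\log(M/F)\le X-1+\sum_l1\{L_l>2^t\}\log_+L_l .$$

The Cauchy–Schwarz inequality and (8) with $s=2$ give part 2. Part 3 follows from

$$\min\{\log(M/F),K\}\le X-1+(K+1)\sum_l1\{L_l>2^t\}.$$

For part 4, let $U=M/F$. Since $\min\{U,4\}\le X+4\sum_l1\{L_l>2^t\}$, we have $E_P\min\{U,4\}\le1+9k2^{-t}$. Changing the measure from $P$ to $M$, and using $E_FU=1$,

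$$E_F\big[U\min\{U,4\}-2U+1\big]\le\zeta:=9k2^{-t}+4d_{TV}(P,M).$$

The integrand equals $(U-1)^2$ for $U\le4$ and exceeds $|U-1|$ otherwise. So $E_F|U-1|\le\sqrt\zeta+\zeta$, which implies $d_{TV}(M,F)\le\sqrt\zeta$. The triangle inequality completes the proof. $\square$

Part 2 gives regret $\varepsilon$ in time $d^{O(\log(k(1+b)/\varepsilon))}$. Parts 3 and 4 do not involve $b$, so they need no knowledge of the graphs. If the required $t$ exceeds $d$, the domain has only $d^{O(t)}$ points, and the add-one estimator achieves regret $\varepsilon$ within the same time.

We next ask whether the tradeoff can be improved. A *statistical query* algorithm [14] submits functions with values in $[-1,1]$ and receives their means under $P$ up to a tolerance. We allow it unlimited computation and any output density. The proof hides a moment-matching distribution in a few coordinates, as in [4, 8]. A tradeoff of similar shape is known for list-decoding a Gaussian mean [7].

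**Theorem 4** *Fix $t\ge1$. In each case below, let $d$ be sufficiently large, and let an algorithm make at most $d^{t/8}$ queries of tolerance $d^{-t/8}$. There are a distribution $P$ on $\{\pm1\}^d$ and valid answers for which, with probability at least $0.9$, its regret is at least:*

1. *$t\,k^{1/t}/40$ against a mixture of $k$ networks, for any fixed $k=2^\ell$ with $\ell\ge10t$;*
2. *$9^{-t-1}/5$ against a mixture of two networks.*

*These networks have no edges, and their table entries are at least $1/4$.*

*Proof:* Let $U$ be the uniform density. Let $A$ be a fixed distribution on $\{\pm1\}^s$ under which any $t$ coordinates are uniform. Choose a uniformly random ordered list $I$ of $s$ distinct coordinates. Let $P_I$ follow $A$ on $I$, and be independent and uniform elsewhere. For any function $\phi$, Fourier expansion gives

$$E_{P_I}\phi-E_U\phi=\sum_{J\subseteq[s],\,|J|>t}\hat A(J)\,\hat\phi(I_J),\qquad|\hat A(J)|\le1 .$$

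Apply the Cauchy–Schwarz inequality with weights $s^{-|J|}$, which sum to at most $e$. Since $\binom sl/\binom dl\le(s/d)^l$, for $d\ge s^4$ we get

$$E_I\big(E_{P_I}\phi-E_U\phi\big)^2\le e\sum_{l>t}(s^2/d)^l\sum_{|T|=l}\hat\phi(T)^2\le e\,d^{-(t+1)/2}E_U\phi^2.\tag{9}$$

Fix the algorithm's random bits, and answer each query by its mean under $U$. The queries and the output $F$ then do not depend on $I$. By (9) and Chebyshev's inequality, all the answers are valid for $P_I$ with probability $1-o(1)$.

Now apply (9) to $\phi=\log(F/U+1/d)$. This function has $E_U\phi\le1/d$ and $E_U\phi^2\le\log^2d+2$. So $E_{P_I}\log(F/U)\le o(1)$ with probability $1-o(1)$. Let the oracle return the mean under $U$ whenever that is valid. By averaging, for some fixed $I$ the algorithm gains at most $o(1)$ over $U$, with probability at least $0.9$. It remains to choose $A$ so that a mixture gains more.

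For part 1, put $K=k^{1/t}\ge1024$ and $s=\lfloor tK/3\rfloor$. Since $\sum_{l\le t}\binom sl\le(es/t)^t<2^\ell$, we can greedily choose $s$ vectors in $\mathbb F_2^\ell$ such that any $t$ are linearly independent. Take their inner products with a uniform vector, flip each bit independently with probability $1/4$, and let $A$ be the resulting law. Then $M=P_I$ is a mixture of $k$ product distributions. The entropy of $A$ is at most $\log k+s(\log2-0.13)$, so

$$E_{P_I}\log(M/U)\ge0.13s-t\log K\ge tK/30 .$$

For part 2, put $s=t+1$ and let $A$ be uniform on the strings with product $1$. Define $h$ by $h/U=\prod_{j\in I}(1+z_j/2)$. Then $E_{P_I}(h/U)=1+2^{-s}$ and $|h/U-1|\le(3/2)^s$. Take $M=(1-\alpha)U+\alpha h$ with $\alpha=(2/9)^s/2$. As $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,

$$E_{P_I}\log(M/U)\ge\alpha2^{-s}-\alpha^2(9/4)^s=9^{-s}/4 .\qquad\square$$

In this model, part 1 shows that regret $O(k^\alpha)$ costs $d^{\Omega(1/\alpha)}$ and that regret $1$ costs $d^{\Omega(\log k)}$. Part 2 shows that regret $\varepsilon$ costs $d^{\Omega(\log(1/\varepsilon))}$, even for $k=2$.

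## 6 Discussion and future work

We have shown that boosting can match the test log-likelihood of the best mixture of weak Bayesian networks on arbitrary data, with no weak learning assumption and no optimization oracle. The condition of [16] bounds the exponential moment of $\log(h/F)$. Its relaxation (8) can be reached in time $d^{O(t)}$, holds on unseen data, and is enough to compete with mixtures of every size.

The result has limitations. The output is a product of conditionals and not a mixture, so it does not expose individual edges. The constant in the exponent grows with $\Delta$ and $1/\delta$, and we make no claim of practical speed. Theorem 4 concerns statistical queries, whereas our templates use individual training points. It is therefore evidence for optimality, and not a lower bound for all algorithms.

Two questions seem most interesting. The first is whether the terms in $\sqrt b$ are necessary. With entirely unknown graphs and fixed $k$ and $\varepsilon$, we obtain capped regret $\varepsilon$ in polynomial time, but uncapped regret $\varepsilon$ only in time $d^{O(\log d)}$. The second is whether the bounds on the out-degree and on the table entries can be removed. Both enter through Lemma 5, and without them a few training points need not see enough of a network to build a gate for it.
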